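# Non-Blockingness Verification Using Conflict-Increase Basis Reachability Graphs: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper we give a short, self-contained proof of a theorem of Gu, Ma, Li and Giua on non-blockingness of Petri nets. The theorem assumes that the final markings are given by a linear constraint, and that the implicit transitions are non-conflicting and non-increasing for that constraint. It states that the plant is non-blocking exactly when every node of its basis reachability graph has a path to a node from which implicit firings reach a final marking. We derive both implications from one elementary fact: a firable sequence can be extended to catch up with another, provided that one of the two is implicit. No maximal implicit firing sequences are needed. Boundedness of the net and acyclicity of the implicit subnet, both assumed in the original theorem, are not used.

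**Index Terms**—Petri nets, non-blockingness, basis reachability graph.

## I. Introduction

Petri nets [1] describe discrete event systems compactly, but their state spaces are often too large to enumerate. A basic requirement on such a system is *non-blockingness* [2]: whatever has happened so far, a final state can still be reached. Methods built on the reachability graph, such as [3], pay the full cost of enumeration.

*Basis reachability analysis* [4], [5] reduces this cost. Some transitions are declared *implicit* and are fired only when needed to enable another transition. The resulting *basis reachability graph* (BRG) represents every reachable marking, but it may conceal blocking markings. One remedy is to enlarge the graph, as in the minimax-BRG of [6].

Gu, Ma, Li and Giua [7] showed that one can restrict the implicit transitions instead. Suppose that the final markings satisfy $\mathbf w^T M\le k$, and that no implicit transition is in a structural conflict or increases $\mathbf w^T M$. The BRG is then called a *conflict-increase BRG* (CI-BRG), and it decides non-blockingness of a bounded net with an acyclic implicit subnet [7, Theorem 1]. Their proof, the only one known to us, attaches an *i-maximal marking* to each node by firing implicit transitions to exhaustion, and develops five propositions around this notion. It also imports three results: the reachability criterion for acyclic nets [1], the representation theorem of [5], and a reordering procedure from [4].

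In this paper we replace all of this by a single induction on a firing sequence (Proposition 1), applied twice. The induction adapts a classical result of Keller [8] and of Landweber and Robertson [9] on persistent nets. Our contribution is to observe that it survives arbitrary conflicts among explicit transitions, and that it then yields both directions of the theorem. None of the cited results is assumed in the proof.

## II. Preliminaries

### A. Petri nets

We consider a Petri net $N=(P,T,Pre,Post)$ with $m$ places, $n$ transitions, arc weights $Pre,Post\in\mathbb N^{m\times n}$, and incidence matrix $C=Post-Pre$. The input places of $t$ form the set ${}^\bullet t=\{p\mid Pre(p,t)>0\}$. A marking $M\in\mathbb N^m$ *enables* $t$ if $M\ge Pre(\cdot,t)$, and firing $t$ then gives $M+C(\cdot,t)$.

For $\sigma\in T^*$, we write $M[\sigma\rangle$ if $\sigma$ is firable at $M$, and $M[\sigma\rangle M'$ if it leads to $M'$. The set of all such $M'$, as $\sigma$ varies, is $R(N,M)$. The *firing vector* $\varphi(\sigma)\in\mathbb N^n$ counts the occurrences of each transition in $\sigma$, so that

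$$M[\sigma\rangle M'\ \Longrightarrow\ M'=M+C\cdot\varphi(\sigma).\tag{1}$$

The empty sequence is $\varepsilon$, and $\vee$ denotes the componentwise maximum of two vectors.

A *plant* $G=(N,M_0,\mathcal F)$ consists of a net, an initial marking and a set of final markings. As in [7], we take

$$\mathcal F=\mathcal L_{(\mathbf w,k)}=\{M\in\mathbb N^m\mid \mathbf w^T M\le k\},\qquad \mathbf w\in\mathbb Z^m,\ k\in\mathbb Z.$$

Only reachable markings will be tested for membership, so it makes no difference whether $\mathcal F$ is intersected with $R(N,M_0)$.

**Definition 1.** A marking $M$ is *non-blocking* if $R(N,M)\cap\mathcal F\ne\emptyset$. The plant $G$ is *non-blocking* if every marking in $R(N,M_0)$ is. ◇

### B. Basis Markings and the Basis Reachability Graph

Fix a partition $\pi=(T_E,T_I)$ of $T$ into *explicit* and *implicit* transitions. Sequences in $T_I^*$ are also called implicit. The *implicit reach* of a marking $M$ is

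$$R_I(M)=\{M'\mid (\exists\sigma\in T_I^*)\ M[\sigma\rangle M'\}.$$

**Definition 2.** An *explanation* of $t\in T_E$ at $M$ is an implicit sequence $\sigma$ with $M[\sigma t\rangle$. It is *minimal* if no explanation $\sigma'$ of $t$ at $M$ satisfies $\varphi(\sigma')\lneq\varphi(\sigma)$. ◇

**Definition 3.** Draw an arc from $M$ to $M'$, labelled $(t,\varphi(\sigma))$, whenever $M[\sigma t\rangle M'$ and $\sigma$ is a minimal explanation of $t\in T_E$ at $M$. A marking is *accessible* from $M$ if a path of zero or more arcs leads to it from $M$. The markings accessible from $M_0$ are the *basis markings*. Together with their arcs they form the *BRG* $\mathcal B$. ◇

For a bounded net whose $T_I$-induced subnet is acyclic, this is the BRG of [5], [7]. The definition makes sense without these two assumptions, although $\mathcal B$ may then be infinite, and we impose neither.

## III. Non-Blockingness Verification Using Conflict-Increase BRGs

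### A. Conflict-Increase BRGs

The following conditions are those of [7, Definitions 5 and 6].

**Definition 4.** The set $T_I$ is *non-conflicting* if no implicit transition shares an input place with another transition, that is,

$${}^\bullet u\cap{}^\bullet t=\emptyset\quad\text{for all } u\in T_I \text{ and } t\in T\setminus\{u\}.\tag{2}$$

It is *non-increasing* if

$$\mathbf w^T C(\cdot,u)\le 0\quad\text{for all } u\in T_I.\tag{3}$$

When both conditions hold, $\mathcal B$ is a *CI-BRG*. ◇

### B. Properties of CI-BRGs

We first show that a firing sequence can catch up with another if either of them is implicit.

**Proposition 1.** Let $T_I$ be non-conflicting. Let $\alpha,\beta\in T^*$ be firable at a marking $M$, and let at least one of them be implicit. Then there is $\gamma\in T^*$ such that

$$M[\alpha\gamma\rangle\qquad\text{and}\qquad\varphi(\alpha\gamma)=\varphi(\alpha)\vee\varphi(\beta).$$

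*Proof:* We use induction on the length of $\beta$. If $\beta=\varepsilon$, take $\gamma=\varepsilon$. If $\beta=\beta't$, the induction hypothesis gives $\gamma'$ with $M[\alpha\gamma'\rangle$ and

$$\varphi(\alpha\gamma')=\varphi(\alpha)\vee\varphi(\beta')=\varphi(\beta')+\mathbf x,$$

where $\mathbf x\ge\mathbf 0$ is the surplus of $\alpha$ over $\beta'$. If $\mathbf x(t)>0$, appending $t$ to $\beta'$ leaves the maximum unchanged, and we take $\gamma=\gamma'$.

If $\mathbf x(t)=0$, appending $t$ adds one occurrence of $t$ to the maximum. We take $\gamma=\gamma't$ and check that $t$ can fire. The marking reached by $\beta'$ enables $t$, and by (1) the marking reached by $\alpha\gamma'$ is obtained from it by adding $C\mathbf x$. Every $u$ with $\mathbf x(u)>0$ occurs in $\alpha$ and differs from $t$. One of $u$ and $t$ is therefore implicit, so by (2) $u$ takes no token from ${}^\bullet t$. Hence $C\mathbf x$ is non-negative on ${}^\bullet t$, and $t$ is still enabled. ∎

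The first application shows that the BRG loses no reachable marking. For acyclic implicit subnets this is known, even in the presence of conflicts [4], [5].

**Proposition 2.** Let $T_I$ be non-conflicting. For every basis marking $M_b$,

$$R(N,M_b)=\bigcup_{M_b'\text{ accessible from }M_b}R_I(M_b').$$

*Proof:* The union contains $M_b$, and it lies in $R(N,M_b)$ because arcs come from firing sequences. It remains to show that it is closed under firing. Let $M_b'[\beta\rangle M[t\rangle M'$, with $M_b'$ accessible from $M_b$ and $\beta$ implicit. If $t$ is implicit, then $M'\in R_I(M_b')$.

If $t$ is explicit, then $\beta$ is an explanation of $t$ at $M_b'$. Take a shortest explanation $\alpha$ with $\varphi(\alpha)\le\varphi(\beta)$. It is minimal, so $M_b'[\alpha t\rangle M_b''$ gives an arc of $\mathcal B$. Proposition 1, applied to $\alpha t$ and $\beta$, yields $\gamma$ firable at $M_b''$ with

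$$\varphi(\alpha t\gamma)=\varphi(\alpha t)\vee\varphi(\beta)=\varphi(\beta t).$$

Thus $\gamma$ is implicit, and by (1) it leads to $M'$. So $M'\in R_I(M_b'')$. ∎

The second application shows that implicit firings cannot cause blocking.

**Proposition 3.** Let $T_I$ be non-conflicting and non-increasing. If $M$ is non-blocking, then so is every $M'\in R_I(M)$.

*Proof:* Let $M[\alpha\rangle M'$ with $\alpha$ implicit, and let $M[\beta\rangle M_f\in\mathcal F$. Write $\varphi(\alpha)\vee\varphi(\beta)=\varphi(\beta)+\mathbf x$. The surplus $\mathbf x\ge \mathbf 0$ counts only transitions of $\alpha$, which are implicit. By Proposition 1 and (1), $M_f+C\mathbf x$ is reachable from $M'$. By (3), $\mathbf w^T(M_f+C\mathbf x)\le\mathbf w^TM_f\le k$, so this marking is final. ∎

The main result now follows.

**Theorem 1** (cf. [7, Theorem 1])**.** Let $G=(N,M_0,\mathcal F)$ be a plant with $\mathcal F=\mathcal L_{(\mathbf w,k)}$. Let $\mathcal B$ be its BRG for a partition $\pi=(T_E,T_I)$ in which $T_I$ is non-conflicting and non-increasing. Then $G$ is non-blocking if and only if, from every basis marking $M_b$, some basis marking $M_b'$ with $R_I(M_b')\cap\mathcal F\ne\emptyset$ is accessible.

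*Proof:* By Proposition 2, the condition says precisely that every basis marking is non-blocking.

(only if) Basis markings are reachable from $M_0$.

(if) By Proposition 2 with $M_b=M_0$, every reachable marking lies in the implicit reach of a basis marking. It is therefore non-blocking by Proposition 3. ∎

**Discussion 1.** The form of $\mathcal F$ matters only in the last sentence of the proof of Proposition 3. With $\alpha$ and $\beta$ exchanged, Proposition 1 shows that $M_f+C\mathbf x\in R_I(M_f)$. Hence Theorem 1 holds whenever $T_I$ is non-conflicting and $\mathcal F$ is any set closed under implicit firings. This includes the intersections and unions of linear constraints considered in [7, Discussion 1], provided that (3) holds for each constraint. □

### C. Role of the Assumptions

Deadlocks and livelocks need no separate treatment in the proof. Boundedness and acyclicity do matter for the verification algorithm of [7]: the former guarantees that $\mathcal B$ is finite, and the latter makes $R_I(M_b)\cap\mathcal F\neq\emptyset$ an integer linear feasibility problem. We claim no algorithm without them. The criterion itself, however, applies even where i-maximal markings do not exist.

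In the examples, markings are written as sums of places, and each transition is written as "tokens consumed $\to$ tokens produced".

**Example 1.** Let $t_1: p_1\to p_1+p_2$ be implicit and $t_2: p_2+p_3\to p_4$ explicit. Let $M_0=p_1+p_3$, and let $\mathcal F$ be given by $M(p_3)\le0$. Conditions (2) and (3) hold. Since $t_1$ can fire forever, there is no i-maximal marking. The BRG has a single arc, from $M_0$ to the final marking $p_1+p_4$, so the plant is non-blocking by Theorem 1. ◇

Neither (2) nor (3) can simply be omitted.

**Example 2.** In both plants below, $M_0=p_1$.

- Let $t_1:p_1\to p_2$ be explicit and $t_2:p_1\to p_3$ implicit, with $\mathcal F$ given by $M(p_1)+M(p_3)\le0$. Only (2) fails. The BRG has a single arc, from $p_1$ to the final marking $p_2$, but the reachable marking $p_3$ is blocking.
- Let $t_1:p_1\to p_2$ be the only transition and let it be implicit, with $\mathcal F$ given by $M(p_2)\le0$. Only (3) fails. The only basis marking is final, but the reachable marking $p_2$ is blocking. ◇

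## IV. Comparison With Earlier Arguments

The proof in [7] compares two markings by driving both to a common i-maximal marking. It must therefore establish that this marking is unique, that it is reachable from the whole implicit reach, that it enables the required explicit transitions, and that it is final whenever some marking of the implicit reach is. Proposition 1 compares two firing sequences directly, so none of these facts is needed. The table shows what takes the place of each ingredient.

| Step | In [7] | Here |
|---|---|---|
| Rearranging implicit firings | Reachability criterion for acyclic nets [1] | Proposition 1 |
| Following a firing sequence in the BRG | Representation theorem [5] and reordering procedure [4] | Proposition 2 |
| Passing from basis markings to all reachable markings | I-maximal markings, Propositions 3–7 of [7], and an iteration along a BRG path | Proposition 3 |

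The commutation idea is classical. In a *persistent* net, where no firing disables another transition, the conclusion of Proposition 1 holds for any two firable sequences [8], [9]; see [10, Section 5.3] for a recent account. That result does not apply directly here, since explicit transitions may disable one another. Requiring one sequence to be implicit is what saves the induction. Allowing it to be *either* sequence is what lets one statement serve both applications.

Proposition 3 is a Petri net counterpart of the principle that confluent silent steps are inert, which underlies the reduction of Groote and van de Pol [11]. Valmari [12] uses related commutation arguments to show that stubborn sets preserve the property that a terminal state always remains reachable. These works concern reduced state spaces other than the BRG.

## V. Conclusion

We have proved the non-blockingness criterion of [7] from one induction on firing sequences and two short applications of it. For final markings given by a linear constraint, the proof needs only that the implicit transitions be non-conflicting and non-increasing. It covers the original theorem in full, and shows that boundedness and acyclicity are not needed for the equivalence.
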